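\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}
\title{On domains of attraction of discrete-time polynomial systems on hypergraphs: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorems of Cui, Zhang, Jard\'on-Kojakhmetov and Cao for discrete-time polynomial systems without constant term. Replace every coefficient by its absolute value. If the resulting map strictly decreases every entry of one positive vector, then the original system converges to the origin geometrically on the centered box with that vector as a corner. The proof is one line of inequalities. The known domains of attraction on uniform and non-uniform hypergraphs follow by substituting a multiple of a common Perron-Z-eigenvector or of the all-ones vector. In the latter case irreducibility is not needed, and a misprinted exponent is corrected. Local stability, when the pairwise matrix has spectral radius below one, follows by applying the same line to an iterate of the system. Two examples close the paper.
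\end{abstract}

\begin{IEEEkeywords}
Hypergraphs, Polynomial systems, Domain of attraction, Majorants, Z-eigenvalues, Stability
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{G}{roup} interactions in a network are naturally described by a hypergraph. When the members of a group act through the product of their states, the dynamics is polynomial, as in contagion models \cite{cisneros,sis}. Such a model can have several stable equilibria, so one wants an explicit set of initial conditions that lead to a given one.

For homogeneous discrete-time systems, Chen \cite{chen} obtained such sets from orthogonal decompositions and tensor norms. Cui, Zhang, Jard\'on-Kojakhmetov and Cao \cite{cui} treated non-homogeneous systems as well. Their main result is an explicit domain of attraction, in two forms. One uses a common Perron-Z-eigenvector of the tensors \cite[Thm.~2]{cui}, and the other uses their absolute row sums \cite[Thm.~3]{cui}. The homogeneous case is \cite[Thm.~1]{cui}. Each is proved by estimating the increment of a max-type Lyapunov function and then studying its sign along the trajectory. More recently, a scalar majorant has been used to find invariant balls of quadratic maps \cite{wu}, and tensor methods have been developed for contraction in continuous time \cite{mao}.

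The tools closest to ours come from monotone systems. R\"uffer and Wirth \cite{ruffer} certify a domain of attraction of a monotone map $T$ in two steps: they find $v$ with $T(v)<v$, and then check that the orbit of $v$ tends to zero. Feyzmahdavian, Charalambous and Johansson \cite[Thms.~4 and 6]{feyz} obtain geometric decay from the first step alone, for monotone maps that are homogeneous of degree one and, after taking absolute values, for linear maps. We borrow their induction. Replacing coefficients by their absolute values is Cauchy's classical method of majorants.

\emph{Contributions:} First, we observe that for polynomial maps the inequality $\theta^i\le\theta$ on $[0,1]$, familiar from Schwarz-type estimates, can replace homogeneity in that induction. Stability is then certified by evaluating one map at one point (Lemma~\ref{lem:box}). Next, we deduce all three theorems of \cite{cui}, which keep their numbers here. The third is misprinted in \cite{cui}, and we prove its intended form (Remark~\ref{rem:misprint}). The proofs use no Lyapunov theorem, no linearization theorem and no Perron--Frobenius theorem. Lastly, the argument gives a convergence rate, removes irreducibility from Theorem~\ref{thm:rows}, and yields an explicit domain whenever the matrix of absolute pairwise weights has spectral radius below one.

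\emph{Notation:} Absolute values of vectors, matrices and tensors are taken entrywise. So are inequalities; in particular, $u<v$ means $u_p<v_p$ for every $p$. We write $\one$ and $\zero$ for the vectors of ones and zeros, and $\rho(M)$ for the spectral radius of a matrix $M$. For $\delta>\zero$, we put $\|x\|_\delta=\max_j|x_j|/\delta_j$.

\section{Preliminaries on tensors and hypergraphs}\label{sec:pre}
Let $\mathbb{R}^{[i+1,n]}$ be the space of real arrays with $i+1$ indices, each ranging over $\{1,\dots,n\}$. For $A\in\mathbb{R}^{[i+1,n]}$, the entry $A_{pj_1\cdots j_i}$ is the weight of the hyperedge through which the nodes $j_1,\dots,j_i$ act on the node $p$, and
\[
(Ax^i)_p=\sum_{j_1,\dots,j_i=1}^n A_{pj_1\cdots j_i}\,x_{j_1}\cdots x_{j_i}.
\]
A \emph{Perron-Z-eigenpair} of $|A|$ consists of $\lambda\ge0$ and $\delta\ge\zero$ with $|A|\delta^i=\lambda\delta$ and $\delta^\top\delta=1$. The tensor $A$ is \emph{irreducible} if no nonempty proper subset $S$ of the nodes satisfies $A_{pj_1\cdots j_i}=0$ for all $p\in S$ and $j_1,\dots,j_i\notin S$. Irreducibility enters only through the following known fact \cite{chang}, whose usual proof we include.

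\begin{lemma}\label{lem:pos}
If $A\ne0$ is irreducible, then every Perron-Z-eigenpair $(\lambda,\delta)$ of $|A|$ has $\delta>\zero$ and $\lambda>0$.
\end{lemma}
\begin{proof}
The set $S=\{p:\delta_p=0\}$ is proper. For $p\in S$, the sum $(|A|\delta^i)_p=\lambda\delta_p$ of nonnegative terms vanishes, so $A_{pj_1\cdots j_i}=0$ whenever $j_1,\dots,j_i\notin S$. Hence $S$ is empty. Then $|A|\delta^i\ne\zero$, so $\lambda>0$.
\end{proof}

The radii below solve equations $\varphi(y)=1$, where $\varphi$ is a polynomial with nonnegative coefficients and $\varphi(0)<1$. A nonconstant such $\varphi$ increases strictly to infinity on $[0,\infty)$, so there is exactly one positive solution. For constant $\varphi$, we take the solution to be $+\infty$. Either way, $\varphi(r)<1$ for every positive $r$ below the solution.

The only result we use without proof is that $\rho(M)<1$ implies $M^m\to0$ as $m\to\infty$ \cite[Thm.~5.6.12]{horn}. It is not needed for the domains of attraction in Theorems~\ref{thm:uni}--\ref{thm:rows}.

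\section{Polynomial dynamics on hypergraphs and their majorants}
Given tensors $A_i\in\mathbb{R}^{[i+1,n]}$, we study the system
\begin{equation}\label{eq:sys}
x^+=F(x)=\sum_{i=1}^{k-1}A_ix^i,
\end{equation}
where $x=x(t)$ and $x^+=x(t+1)$. There is no constant term, so the origin is an equilibrium. As in \cite{cui}, \emph{a domain of attraction} is a set of initial conditions whose trajectories tend to the origin. The \emph{majorant} of $F$ is
\[
G(v)=\sum_{i=1}^{k-1}|A_i|v^i .
\]

\begin{lemma}\label{lem:box}
Suppose that $G(v)<v$ for some $v>\zero$. Then the origin of \eqref{eq:sys} is asymptotically stable, and the box $|x|\le v$ is a domain of attraction.
\end{lemma}
\begin{proof}
Let $c=\|G(v)\|_v<1$. If $|x|\le\theta v$ with $0\le\theta\le1$, then the triangle inequality and $\theta^i\le\theta$ give
\begin{equation}\label{eq:key}
|F(x)|\le\sum_{i=1}^{k-1}\theta^i|A_i|v^i\le\theta\,G(v)\le c\,\theta v .
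\end{equation}
Since $c\theta$ again lies in $[0,1]$, we may iterate:
\begin{equation}\label{eq:rate}
\|x(t)\|_v\le c^t\|x(0)\|_v\quad\text{whenever }|x(0)|\le v .
\end{equation}
This bound gives both stability and convergence.
\end{proof}

It remains only to choose the corner $v$.

\section{Polynomial systems on uniform hypergraphs}
A uniform hypergraph contributes a single tensor $A\in\mathbb{R}^{[k,n]}$, and \eqref{eq:sys} becomes
\begin{equation}\label{eq:uni}
x^+=Ax^{k-1}.
\end{equation}

\begin{thm}\label{thm:uni}
Let $k\ge3$, let $A\ne0$ be irreducible, and let $(\lambda,\delta)$ be any Perron-Z-eigenpair of $|A|$. Then the origin of \eqref{eq:uni} is asymptotically stable, and $\|x\|_\delta<\lambda^{-1/(k-2)}$ is a domain of attraction.
\end{thm}
\begin{proof}
By Lemma~\ref{lem:pos}, $\delta>\zero$ and $\lambda>0$. For each $0<r<\lambda^{-1/(k-2)}$, the vector $v=r\delta$ satisfies $G(v)=\lambda r^{k-2}v<v$. Lemma~\ref{lem:box} applies, and these boxes cover the stated set.
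\end{proof}

\section{Polynomial systems on non-uniform hypergraphs}
We return to \eqref{eq:sys}, with $A_{k-1}\ne0$. The other tensors may vanish.

\begin{thm}\label{thm:eig}
The following hold for system \eqref{eq:sys}.
\begin{enumerate}
\item[(i)] If $\rho(A_1)<1$, then the origin is locally asymptotically stable.
\item[(ii)] Let the nonzero tensors $|A_i|$ be irreducible and share a Perron-Z-eigenvector $\delta$, with eigenvalues $\lambda_i$. Put $\lambda_i=0$ if $A_i=0$, and suppose that $\lambda_1<1$. Then the origin is asymptotically stable, and $\|x\|_\delta<y_+$ is a domain of attraction, where $y_+$ is the positive solution of
\[
\varphi(y):=\sum_{i=1}^{k-1}\lambda_iy^{i-1}=1 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) We use the standard device of passing to an iterate. Since $A_1^m\to0$, we can fix $m\ge1$ with $|A_1^m|\one<\one$. The $m$-fold composition $F^m$ is a polynomial map with no constant term and with linear part $A_1^m$. Its majorant at $r\one$ is $r|A_1^m|\one+O(r^2)$, which is less than $r\one$ for small $r>0$. By Lemma~\ref{lem:box}, the origin is asymptotically stable for $F^m$. The same then holds for $F$, because $x(qm+s)=F^s(x(qm))$ and the finitely many maps $F^s$, $0\le s<m$, are continuous and fix the origin.

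(ii) By Lemma~\ref{lem:pos}, $\delta>\zero$. For each $0<r<y_+$, the vector $v=r\delta$ satisfies $G(v)=\varphi(r)v<v$. Lemma~\ref{lem:box} applies, and these boxes cover the stated set.
\end{proof}

\begin{remark}
The hypothesis of (i) can also be read in \cite{cui} as $\rho(|A_1|)<1$. The proof covers that reading, since $|A_1^m|\le|A_1|^m$. In (ii), if all tensors are nonnegative and $y_+$ is finite, then $y_+\delta$ is an equilibrium, so the radius cannot be increased.
\end{remark}

A cube needs no eigenvector. Denote the absolute row sums by
\[
a_{pi}=\sum_{j_1,\dots,j_i=1}^n|(A_i)_{pj_1\cdots j_i}| .
\]

\begin{thm}\label{thm:rows}
Suppose that $\max_pa_{p1}<1$. Then the origin of \eqref{eq:sys} is asymptotically stable, and $\max_j|x_j|<\min_py_{p+}$ is a domain of attraction, where $y_{p+}$ is the positive solution of
\begin{equation}\label{eq:rows}
\varphi_p(y):=\sum_{i=1}^{k-1}a_{pi}\,y^{i-1}=1 .
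\end{equation}
\end{thm}
\begin{proof}
For each $0<r<\min_py_{p+}$, the vector $v=r\one$ satisfies $G(v)_p=\varphi_p(r)\,r<r$ for all $p$. Lemma~\ref{lem:box} applies, and these boxes cover the stated set.
\end{proof}

\begin{remark}\label{rem:misprint}
Theorem~3 of \cite{cui} also assumes irreducibility, and its arXiv version prints $y^{i-2}$ in \eqref{eq:rows}. This is a misprint: Corollary~1 and the numerical example there both use $y^{i-1}$. With the printed exponent the statement is false. For $x^+=\frac34x+\frac12x^2$ it would give the radius $\frac32$, although $x=\frac12$ is an equilibrium.
\end{remark}

Solving \eqref{eq:rows} for quadratic and cubic systems recovers the two corollaries of \cite{cui}. (In the second of them, the term $-C_3$ in the numerator should read $-C_2$.)

\begin{cor}\label{cor:cubic}
Let $F$ have degree at most three, and let $\max_pa_{p1}<1$. Then
\[
\max_j|x_j|<\min_p\frac{2(1-a_{p1})}{a_{p2}+\sqrt{a_{p2}^2+4a_{p3}(1-a_{p1})}}
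\]
is a domain of attraction. Here absent tensors count as zero, and a zero denominator gives $+\infty$. For quadratic $F$ the radius is $\min_p(1-a_{p1})/a_{p2}$.
\end{cor}

A third choice of corner avoids both the common eigenvector and the condition on row sums.

\begin{cor}\label{cor:general}
Let $\rho(|A_1|)<1$ and $\delta=(I-|A_1|)^{-1}\one$. Then $\delta>\zero$, the origin of \eqref{eq:sys} is asymptotically stable, and $\|x\|_\delta<\min_pz_p$ is a domain of attraction, where $z_p$ is the positive solution of
\[
\psi_p(z):=\sum_{i=2}^{k-1}(|A_i|\delta^i)_p\,z^{i-1}=1 .
\]
\end{cor}
\begin{proof}
We have $\delta=\one+|A_1|\delta$. Iterating this and using $|A_1|^m\to0$ gives $\delta=\sum_{m\ge0}|A_1|^m\one\ge\one$. For $0<r<\min_pz_p$, we get $G(r\delta)_p=r(\delta_p-1+\psi_p(r))<r\delta_p$ for all $p$. Apply Lemma~\ref{lem:box}.
\end{proof}

\section{Examples and further discussion}
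The example in \cite{cui} is
\[
x_p^+=0.1x_1+0.1x_2+x_1^2+x_1x_2+x_2^2,\qquad p=1,2 .
\]
With nonnegative tensors, $G(r\one)=(0.2+3r)\,r\one$, which gives the radius $4/15$ found there. The bound \eqref{eq:rate} adds a rate: if $r=\max_j|x_j(0)|<4/15$, then $\max_j|x_j(t)|\le(0.2+3r)^tr$.

Next, take
\[
x_1^+=2x_2+x_2^2,\qquad x_2^+=\tfrac18x_1+x_1^2 .
\]
Theorem~\ref{thm:rows} does not apply, since $a_{11}=2$. Neither does Theorem~\ref{thm:eig}(ii), since the Perron vector of $A_1$ is proportional to $(4,1)$, which the quadratic part maps to $(1,16)$. However, $\rho(|A_1|)=\frac12$. Corollary~\ref{cor:general} gives $\delta=(4,\frac32)$ and the domain $|x_1|<\frac14$, $|x_2|<\frac3{32}$.

We finally compare the two proofs. The first inequality in \eqref{eq:key} is also the starting point of \cite{cui}. There it is carried out separately for each theorem, at a maximizing index that changes with time, and it bounds the increment of a Lyapunov function by a nonlinear expression. An induction keeps that increment negative. The passage from strict decrease to convergence rests on Lyapunov theory, and local stability on the linearization theorem. Here the state is measured relative to the corner of the box, so the second inequality in \eqref{eq:key} reduces all degrees to degree one before any dynamics is considered. Invariance, stability and convergence are then the single estimate \eqref{eq:rate}. Since that estimate assumes no structure of the tensors, it also applies to $F^m$, which is why the linearization theorem can be omitted.

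\section{Conclusions}
For a discrete-time polynomial system without constant term, a positive vector $v$ with $G(v)<v$ certifies geometric convergence on the whole box $|x|\le v$. The domains of attraction of \cite{cui} come from the choices $v=r\delta$ and $v=r\one$. The local stability criterion comes from the choice $v=r\one$ for an iterate of the system.

\end{document}
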